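\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\xbt}{\mathsf{Xstit}^{\mathsf{bt}}}
\newcommand{\xadd}{\mathsf{Xstit}^{\mathsf{add}}}
\newcommand{\Tg}{T_{\mathsf{g}}}
\newcommand{\Tbt}{T_{\mathsf{bt}}}
\newcommand{\Tadd}{T_{\mathsf{add}}}
\newcommand{\G}{\mathsf{G3}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\al}[1]{\mathrel{\triangleright_{#1}}}
\newcommand{\dia}[1]{\langle #1\rangle^{x}}
\newcommand{\diaX}{\langle X\rangle}
\newcommand{\test}{\mathsf{test}}
\newcommand{\co}[1]{\overline{#1}}

\begin{document}

\title{Forward Geometric Calculi for Multi-agent Xstit: Two Premises Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Forward Geometric Calculi for Xstit}
\institute{}
\maketitle

\begin{abstract}
The labelled calculus of van Berkel and Lyon for $\xstit$ expresses independence of agents by a non-local system of rules. We ask whether ordinary geometric rules over the same relation symbols can replace it, for a fixed number $n\geq 2$ of agents. We show that finitely many rules with at most two premises suffice. They are sound on discrete BT+AC frames, and they are \emph{forward}: every fresh label is reachable from an old one. For rules with either property, two premises are optimal. In fact, if non-branching geometric rules with either property derive all of $\xstit$ and only BT+AC validities, then the resulting logic is not finitely axiomatizable. As a consequence, the logic of discrete BT+AC frames strictly extends $\xstit$ and has no finite axiomatization. We provide it with an infinite axiomatization and a finite cut-free calculus.
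\end{abstract}

\section{Introduction}

A proof about what agents can bring about is easiest to check, for humans and machines alike, when each of its steps can be checked in isolation. The present work determines how far this ideal can be met for a central principle of agency, the \emph{independence of agents}, when choices take effect at the next state.

STIT logic analyzes agency through formulae expressing that an agent `sees to it that' something is the case. Its traditional semantics consists of branching time frames with agential choices (BT+AC frames), in which the choices of an agent partition the histories through a moment \cite{BelPerXu01,Hor01}. Broersen's logic $\xstit$ \cite{Bro11} uses formulae $[A]^x\phi$, stating that the group $A$ sees to it that $\phi$ holds next. It has been applied to legal culpability \cite{Bro11}, and a variant of it was shown decidable in \cite{Pay14}.

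Van Berkel and Lyon \cite{BerLyo19} gave cut-free labelled calculi for three STIT logics. All their frame conditions become \emph{geometric rules} \cite{Neg05,Sim94}, with one exception: the independence condition of $\xstit$ is not geometric. They capture it by a \emph{system of rules} \cite{Neg16}, so that the legitimacy of an inference depends on inferences made elsewhere in the derivation. However, a logic is usually characterized by many classes of frames, and the shape of one frame condition does not tell us which calculi the logic has. The aim of this paper is to answer the resulting question: \emph{does $\xstit$ need a system of rules, or can geometric rules over the same relation symbols take its place?}

We assume at least two agents. We call a rule \emph{forward} if its fresh labels are reachable from old ones, as in every geometric rule of \cite{BerLyo19}. Our BT+AC frames are discrete, and the choice of the grand coalition fixes the next moment, as $\xstit$ requires. The answer has three parts.
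\begin{enumerate}
\item The system of rules can be replaced by finitely many forward geometric rules that are sound on BT+AC frames. One rule schema has two premises and all others have one (theorem \ref{thm:two}).
\item Branching cannot be avoided by rules that are forward, or by rules that are sound on BT+AC frames. If non-branching rules of either kind yield a logic between $\xstit$ and the logic of BT+AC frames, then this logic has no axiomatization in finitely many variables (theorem \ref{thm:one}). Without either restriction, non-branching rules do suffice (appendix \ref{app}).
\item The logic of BT+AC frames has a finite calculus with non-branching geometric rules (theorem \ref{thm:btcalc}). Hence it is not $\xstit$, nor any extension of $\xstit$ by finitely many axioms. We axiomatize it by two infinite families (theorem \ref{thm:ax}).
\end{enumerate}
The last item is consistent with the completeness results of \cite{Bro11,BerLyo19}, whose frames do not require choices to form partitions. It shows that this difference is visible in the language.

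The general methods we know for avoiding systems of rules change the formalism. Dyckhoff and Negri \cite{DycNeg15} make any first-order theory geometric by adding relation symbols, and Ciabattoni and Genco \cite{CiaGen16} trade two-level systems for hypersequents in the setting of intermediate logics. The algorithm of \cite{DeDGrePal22} keeps the formalism, but applies to axioms whose correspondents are already geometric. We keep the formalism and change the class of frames. On the axiomatic side, instantaneous group STIT is not finitely axiomatizable for three or more agents when group choices are intersections of individual choices \cite{HerSch08}. By contrast, there is a finite system for discrete time with separate operators for `next', for individual agents and for the grand coalition \cite{RonDin25}. Our negative result holds already for two agents, with or without the intersection condition. Its source is the principle of \emph{no choice between undivided histories}.

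Section \ref{sec:prelim} recalls $\xstit$ and geometric calculi. The calculus with a two-premise rule is given in section \ref{sec:two}, and the logic of BT+AC frames is treated in section \ref{sec:bt}. Section \ref{sec:one} proves the limitation on non-branching rules, and section \ref{sec:concl} concludes.

\section{The Logic $\xstit$}\label{sec:prelim}

\subsection{Axioms and Semantics for $\xstit$}

Throughout, $Ag=\{1,\dots,n\}$ with $n\geq 2$. The letters $A,B,C$ range over subsets of $Ag$, we put $\co{A}=Ag\setminus A$, and we write $i$ for $\{i\}$. Formulae are built from countably many propositional variables with the Boolean connectives, the boxes $\Box$, $[X]$, $[A]^x$, and their duals $\Diamond$, $\diaX$, $\dia{A}$. A set of formulae \emph{axiomatizes} the least normal modal logic containing it. We use the standard notions of \cite{BlaRijVen01}.

\begin{definition}[The Logic $\xstit$ \cite{Bro11}]
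$\xstit$ is axiomatized by the $\mathsf{S5}$ axioms for $\Box$ together with:
\begin{gather*}
\diaX\phi\to[X]\phi\qquad [A]^x\phi\to\dia{A}\phi\qquad
[A]^x\phi\to[B]^x\phi\quad(A\subseteq B)\\
\Box[X]\phi\leftrightarrow[\emptyset]^x\phi\qquad
[Ag]^x\phi\leftrightarrow[X]\Box\phi\\
\Diamond[A]^x\phi\wedge\Diamond[B]^x\psi\to\Diamond([A]^x\phi\wedge[B]^x\psi)
\quad(A\cap B=\emptyset)
\end{gather*}
\end{definition}

\begin{definition}[Relational Frames \cite{BerLyo19}]
A \emph{frame} is a non-empty set $W$ with binary relations $\R_\Box$, $\R_X$ and $\R_A$ for $A\subseteq Ag$, which interpret the respective boxes. It is a \emph{pre-frame} if:
\begin{description}
\item[(D1)] $\R_\Box$ is an equivalence relation. We write it as $\sim$ and call its classes $[w]$ \emph{moments}.
\item[(D2)] $\R_X$ is a total function, written $w\mapsto w^+$.
\item[(D3)] $\R_\emptyset(w)=\{v^+\mid v\sim w\}$, $\R_{Ag}(w)=[w^+]$, and $\R_A\subseteq\R_B$ for $B\subseteq A$.
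\end{description}
A pre-frame is an \emph{$\xstit$-frame} if it also satisfies:\footnote{In condition (D3)(iv) of \cite{BerLyo19}, the universal quantifiers of the two inclusions are printed before the existential one. We use the order that corresponds to the axiom and that their system of rules implements.}
\begin{description}
\item[(IOA)] If $A\cap B=\emptyset$ and $x\sim y$, then there is a \emph{witness} $z\sim x$ with $\R_A(z)\subseteq\R_A(x)$ and $\R_B(z)\subseteq\R_B(y)$.
\end{description}
\end{definition}

\begin{theorem}[\cite{BerLyo19,BlaRijVen01}]\label{thm:sahl}
A frame validates $\xstit$ iff it is an $\xstit$-frame. The canonical frame of any consistent normal extension of $\xstit$ is an $\xstit$-frame. In particular, $\xstit$ is sound and complete for $\xstit$-frames.
\end{theorem}

This is an instance of Sahlqvist's theorem. We write $x\al{A}z$ for the formula $\R_\Box xz\wedge\exists s(\R_Xzs\wedge\R_Axs)$, which says that the choice of $A$ at $x$ allows for the outcome of $z$. By (D3), every pre-frame satisfies
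\begin{equation}\label{eq:basic}
x^+\in[x^+]\subseteq\R_A(x)=\{z^+\mid x\al{A}z\}.
\end{equation}
Moreover, if $\R_A$ or $\R_B$ is constant on $[x]$, then $y$ or $x$, respectively, is a witness for (IOA). This is always so when $A$ or $B$ is empty.

\begin{definition}[BT+AC Frames]
A (discrete) \emph{BT+AC frame} is a tree of moments whose maximal chains, called \emph{histories}, have order type $\omega$. For each moment $m$ and group $A$ it has a partition $Ch^m_A$ of the set $H_m$ of histories through $m$, such that:
\begin{description}
\item[(B1)] $Ch^m_\emptyset=\{H_m\}$, and two histories share a cell of $Ch^m_{Ag}$ iff they contain the same immediate successor of $m$.
\item[(B2)] $Ch^m_A$ refines $Ch^m_B$ for $B\subseteq A$.
\item[(B3)] If $A\cap B=\emptyset$, every cell of $Ch^m_A$ meets every cell of $Ch^m_B$.
\end{description}
It is \emph{additive} if always $Ch^m_{A\cup B}(h)=Ch^m_A(h)\cap Ch^m_B(h)$, where $Ch^m_A(h)$ is the cell of $h$.

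We regard a BT+AC frame as a frame whose worlds are the pairs $m/h$ with $m\in h$. Two pairs are $\sim$-related iff they have the same moment; $(m/h)^+=m'/h$, where $m'$ succeeds $m$ on $h$; and $\R_A(m/h)=\{(m/h')^+\mid h'\in Ch^m_A(h)\}$. The logics of all, and of all additive, BT+AC frames are denoted by $\xbt$ and $\xadd$.
\end{definition}

Additivity is Horty's definition of group choice \cite{Hor01}; see \cite{CiuLor18} for a comparison with (B2). In a BT+AC frame the map $w\mapsto w^+$ is injective, so $\al{A}$ is the equivalence relation of sharing a cell of $A$. Such a frame is an $\xstit$-frame, whence $\xstit\subseteq\xbt\subseteq\xadd$.

\subsection{Geometric Labelled Calculi}

We use the one-sided labelled sequents of \cite{BerLyo19}, with formulae in negation normal form. A \emph{geometric axiom} and its \emph{geometric rule} have the forms
\[
\forall\bar{x}\,(P\to\exists\bar{y}_1Q_1\vee\dots\vee\exists\bar{y}_kQ_k)
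\qquad\qquad
\frac{Q_1,P,\Gamma\quad\cdots\quad Q_k,P,\Gamma}{P,\Gamma}
\]
Here $P$ and the $Q_j$ are finite conjunctions of equalities and atoms in $\R_\Box,\R_X,\R_A$, and the $\bar{y}_j$ are eigenvariables of the rule.

\begin{definition}[Non-branching, Forward]
A geometric axiom or rule is \emph{non-branching} if $k\leq 1$. It is \emph{forward} if each variable in $\bar{y}_j$ can be reached from a variable in $\bar{x}$ along a directed path of relational atoms of $Q_j$. A rule is \emph{sound} on a frame if its axiom is true there.
\end{definition}

Forward axioms are preserved under generated subframes. Conditions (D1)--(D3) amount to a finite set $T_0$ of forward non-branching axioms, whose rules are listed in \cite{BerLyo19}.

For a set $T$ of geometric axioms, the calculus $\G(T)$ consists of the initial sequents and the propositional, modal and equality rules for $\xstit$ from \cite{BerLyo19}, together with the rules of $T$ and their contracted instances (the \emph{closure condition}). Let $\Lo(T)$ be the set of formulae $\phi$ such that $x:\phi$ is derivable in $\G(T)$.

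\begin{theorem}[Negri \cite{Neg05,Neg09}]\label{thm:negri}
In $\G(T)$ all rules are height-preserving invertible, weakening and contraction are height-preserving admissible, and cut is admissible. Furthermore, $\phi\in\Lo(T)$ iff $\phi$ is valid on every frame satisfying $T$.
\end{theorem}

The case of infinite $T$ reduces to that of finite $T$ by compactness.

\section{A Geometric Calculus for $\xstit$}\label{sec:two}

If $\al{A}$ and $\al{B}$ were transitive, any $z$ with $x\al{A}z$ and $y\al{B}z$ would be a witness for (IOA). We will see in section \ref{sec:one} that transitivity is too strong. Instead, we require that out of two suitably related instances of transitivity at least one holds. Let
\[
\test_A(x,z,w):=\exists u\,(\R_Axu\wedge\R_Azu\wedge\R_{\co{A}}wu).
\]
In words: against the choice of the remaining agents at $w$, the choices of $A$ at $x$ and at $z$ have a common outcome.

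\begin{definition}[The Calculus $\G(\Tg)$]
$\Tg$ extends $T_0$ with the universal closures of the following formulae. For disjoint non-empty $A,B$:
\begin{multline}\tag{$\mathsf{ex}_{A,B}$}
x\sim y\wedge\bigwedge_{i=1}^{6}x\sim w_i\ \to\\
\exists z\Big(x\al{A}z\wedge y\al{B}z\wedge
\bigwedge_{i=1}^{6}\big(\test_A(x,z,w_i)\wedge\test_B(y,z,w_i)\big)\Big)
\end{multline}
For $\emptyset\neq A\neq Ag$:
\begin{multline}\tag{$\mathsf{tr}_{A}$}
x\al{A}v\wedge v\al{A}w\wedge x\al{A}z\wedge z\al{A}w'\wedge
\bigwedge_{s\in\{x,v,w\}}\test_A(x,z,s)\\
\to\ x\al{A}w\ \vee\ x\al{A}w'
\end{multline}
\end{definition}

Once the quantifiers hidden in the abbreviations are pulled out, these are forward geometric axioms. The rule $(\mathsf{ex}_{A,B})$ has one premise and $(\mathsf{tr}_A)$ has two.

\begin{lemma}\label{lem:ioa}
Every $\xstit$-frame satisfies the axioms $(\mathsf{ex}_{A,B})$. Every frame satisfying $\Tg$ is an $\xstit$-frame.
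\end{lemma}

\begin{proof}
For the first claim, let $z$ be a witness for $x,y$. Then $x\al{A}z$ and $y\al{B}z$ by \eqref{eq:basic}. Applying (IOA) to $z,w_i$ and the groups $A,\co{A}$ gives a world whose successor lies in $\R_A(z)\cap\R_{\co{A}}(w_i)$. Since $\R_A(z)\subseteq\R_A(x)$, we obtain $\test_A(x,z,w_i)$. The argument for $B$ is the same.

For the second claim, suppose that $x\sim y$ have no witness for the disjoint groups $A,B$, which are then non-empty. We choose $z_k,w_k$ for $k=1,2,3$ in turn. Let $z_k$ be given by $(\mathsf{ex}_{A,B})$, where the six test worlds include $x$, $y$ and all $z_l,w_l$ with $l<k$. As $z_k$ is not a witness, \eqref{eq:basic} gives a world $w_k$ such that either $z_k\al{A}w_k$ and not $x\al{A}w_k$, or $z_k\al{B}w_k$ and not $y\al{B}w_k$. Two rounds $l<k$ fall under the same alternative, by symmetry the first. This contradicts $(\mathsf{tr}_A)$ with $(v,w,z,w')=(z_l,w_l,z_k,w_k)$.\qed
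\end{proof}

Improving a candidate by means of the counterexamples to earlier candidates is a pattern familiar from \cite{KraPudTak91}. It remains to show that $(\mathsf{tr}_A)$ yields no new theorems. To this end we rebuild each moment freely, with a fresh next moment for each witness.

\begin{lemma}\label{lem:free}
Every formula satisfiable on an $\xstit$-frame is satisfiable on a frame that satisfies $\Tg$ and has no $\R_X$-cycles.
\end{lemma}

\begin{proof}
By the L\"owenheim--Skolem theorem, the formula is satisfiable at a world $w_0$ of a countable $\xstit$-frame $F$. We \textbf{(i)} expand each moment of $F$, \textbf{(ii)} record four properties of the expansion, \textbf{(iii)} verify $(\mathsf{tr}_A)$, and \textbf{(iv)} assemble a frame.

\smallskip
\textbf{(i)} Fix a moment $c$ of $F$. We build a countable set $D_c$ of \emph{nodes}, a map $\pi:D_c\to c$, and \emph{weak} and \emph{strong} edges labelled by non-empty proper subsets of $Ag$. Stage $k\in\mathbb{N}$ adds a \emph{block} of nodes of \emph{rank} $k$, with a distinguished \emph{head} $d$, by performing one of the following tasks. Here $x,y$ are nodes from earlier stages.
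\begin{itemize}
\item[(a)] Given $v\in c$, put $\pi d=v$.
\item[(b)] Given $x$, a group $\emptyset\neq A\neq Ag$ and $u\in\R_A(\pi x)$, choose $\pi d\in c$ with $(\pi d)^+=u$. Add a weak edge labelled $A$ from $x$ to $d$.
\item[(c)] Given $x,y$ and disjoint non-empty $A,B$, let $\pi d$ be a witness for $\pi x,\pi y$ and $A,B$. Add a strong edge labelled $A$ from $x$ to $d$, and one labelled $B$ from $y$ to $d$.
\end{itemize}
The block is completed by adding, for each $u\in[(\pi d)^+]$, countably infinitely many nodes $d'$ with $\pi d'\in c$ and $(\pi d')^+=u$. All these choices are possible by \eqref{eq:basic}. Only countably many tasks arise, and we schedule each of them infinitely often. Note that edges increase rank and end in heads.

For $C\neq\emptyset$, a \emph{$C$-path} is a path of $k\geq1$ edges with labels $C\subseteq A_1\subseteq\dots\subseteq A_k$, in which all edges except possibly the last are strong. A node \emph{$C$-reaches} a block if a $C$-path leads from it to the head of the block. Let $S_C(x)$ consist of the block of $x$, the endpoint of every $C$-path from $x$, and the whole block of that endpoint when the last edge is strong. Thus any member of $S_C(x)$ outside the block of $x$ has higher rank than $x$ and lies in a block that $x$ $C$-reaches. Put $S_\emptyset(x)=D_c$.

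\smallskip
\textbf{(ii)} The following hold, where $\emptyset\neq A\neq Ag$.
\begin{description}
\item[(P1)] $S_{Ag}(x)$ is the block of $x$, and $S_C(x)\subseteq S_B(x)$ for $B\subseteq C$. If a strong edge labelled $A$ leads from $x$ to $z$, then $S_A(z)\subseteq S_A(x)$.
\item[(P2)] If $A$-paths from $x$ and from $z$ have the same endpoint and $\mathrm{rk}\,x\leq\mathrm{rk}\,z$, then $z$ lies on the path from $x$.
\item[(P3)] If $x$ both $A$-reaches and $\co{A}$-reaches a block $b$, then $b\subseteq S_A(x)$, and $S_A(z)\subseteq S_A(x)$ for every node $z$ on the $A$-path from $x$ to the head of $b$.
\item[(P4)] $\{(\pi d)^+\mid d\in S_C(x)\}=\R_C(\pi x)$ for all $C$.
\end{description}
(P1) is immediate from the definitions. For (P2), fix $j\in A$. Each node has at most one incoming edge whose label contains $j$. So one path is a final segment of the other, and the ranks determine which.

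For (P3), the last edges of the two paths differ, since no label is $Ag$. They therefore stem from a task (c). Their labels are disjoint and include $A$ and $\co{A}$, so they are exactly $A$ and $\co{A}$. Hence all edges of the $A$-path are strong and labelled $A$, and (P1) applies.

(P4) holds for $C=\emptyset$ by the tasks (a), and for $C=Ag$ by the construction of blocks. For other $C$, the tasks (b) give $\supseteq$. For $\subseteq$, the block of $x$ is covered by \eqref{eq:basic}. Consider a $C$-path $x=x_0,\dots,x_k$ with labels $A_1,\dots,A_k$. By (D3) and the choice of witnesses,
\[
\R_{A_k}(\pi x_{k-1})\subseteq\R_{A_{k-1}}(\pi x_{k-1})\subseteq
\R_{A_{k-1}}(\pi x_{k-2})\subseteq\dots\subseteq\R_C(\pi x).
\]
If the last edge is weak, the leftmost set contains $(\pi x_k)^+$. If it is strong, that set includes $\R_{A_k}(\pi x_k)$ and hence all of $[(\pi x_k)^+]$.

\smallskip
\textbf{(iii)} We show that the following situation is impossible:
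\begin{gather*}
v,z\in S_A(x),\qquad w\in S_A(v)\setminus S_A(x),\qquad S_A(z)\not\subseteq S_A(x),\\
t_s\in S_A(x)\cap S_A(z)\cap S_{\co{A}}(s)\quad\text{for each }s\in\{x,v,w\}.
\end{gather*}
Let $b$ be the block of $z$. We have $\mathrm{rk}\,x\leq\mathrm{rk}\,z$ and $\mathrm{rk}\,x\leq\mathrm{rk}\,v\leq\mathrm{rk}\,w$, and both $v$ and $z$ differ from $x$.

If $t_x\notin b$, then $x$ and $z$ $A$-reach the block of $t_x$, and $x$ also $\co{A}$-reaches it. Then (P2) and (P3) give $S_A(z)\subseteq S_A(x)$, which is false. So $t_x\in b$. Consequently, either $x\in b$, or $x$ both $A$-reaches and $\co{A}$-reaches $b$. In both cases $b\subseteq S_A(x)$.

Next, $z$ lies on no $A$-path from $x$. Otherwise $z$ would be the head of $b$ and $x\notin b$, so that (P3) would again give $S_A(z)\subseteq S_A(x)$. By (P2) it follows that $S_A(x)\cap S_A(z)\subseteq b$. Hence $t_v,t_w\in b$, and in particular $\mathrm{rk}\,w\leq\mathrm{rk}\,z$. As $w\notin S_A(x)$, we have $w\notin b$. Therefore
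\[
\mathrm{rk}\,x\leq\mathrm{rk}\,v\leq\mathrm{rk}\,w<\mathrm{rk}\,z .
\]
Now $t_x$ and $t_v$ show that $x$ and $v$ both $\co{A}$-reach $b$. By (P2), $v$ lies on the $\co{A}$-path from $x$. As $v\neq x$, it is the head of a block that $x$ $\co{A}$-reaches. Since $v\in S_A(x)$, the node $x$ also $A$-reaches this block. So (P3) gives $S_A(v)\subseteq S_A(x)$, contradicting the choice of $w$.

\smallskip
\textbf{(iv)} Let $b$ be a block of $D_c$ with head $d$, and put $c_b=[(\pi d)^+]$. For each $u\in c_b$, the sets $\{d'\in b\mid(\pi d')^+=u\}$ and $\{e\in D_{c_b}\mid\pi e=u\}$ are countably infinite. Hence there is a bijection $d'\mapsto d'^+$ from $b$ to $D_{c_b}$ with $\pi(d'^+)=(\pi d')^+$.

Start from a copy of $D_{[w_0]}$, attach to each block $b$ a fresh copy of $D_{c_b}$ along this bijection, and iterate. Take the copies as moments and put $\R_C(x)=\{d^+\mid d\in S_C(x)\}$. By (P1) and the tasks (c), the result is an $\xstit$-frame, and it has no $\R_X$-cycles. It satisfies $(\mathsf{ex}_{A,B})$ by lemma \ref{lem:ioa}. Its successor map is injective, so $x\al{C}d$ iff $d\in S_C(x)$, and a failure of $(\mathsf{tr}_A)$ would produce the situation excluded in (iii). By the tasks (a) and (P4), $\pi$ is a bounded morphism into $F$ with $w_0$ in its range. Pulling back the valuation completes the proof.\qed
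\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:two}
$\Lo(\Tg)=\xstit$. Thus $\xstit$ has a cut-free calculus with finitely many geometric rules, each of which is forward, is sound on BT+AC frames, and has at most two premises.
\end{theorem}

\begin{proof}
The equality follows from lemmas \ref{lem:ioa} and \ref{lem:free} and theorems \ref{thm:sahl} and \ref{thm:negri}. BT+AC frames satisfy $(\mathsf{ex}_{A,B})$ by lemma \ref{lem:ioa}. They satisfy $(\mathsf{tr}_A)$ because their relation $\al{A}$ is transitive.\qed
\end{proof}

\section{The Logic of BT+AC Frames}\label{sec:bt}

\subsection{Axioms and Relational Semantics for $\xbt$}

We first isolate a class of relational frames that can be unravelled into BT+AC frames.

\begin{definition}[Uniform Frames]
In a pre-frame, let $w\equiv_Av$ iff $w\sim v$ and $\R_C(w)=\R_C(v)$ for all $C\subseteq A$. The pre-frame is \emph{uniform} if:
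\begin{description}
\item[(U1)] For each $u\in\R_A(w)$ there is a $v\equiv_Aw$ with $v^+=u$.
\item[(U2)] If $A\cap B=\emptyset$ and $x\sim y$, there is a $z$ with $z\equiv_Ax$ and $z\equiv_By$.
\end{description}
\end{definition}

Case (a) of the next lemma uses a known device from representation theorems for outcome sets in games: each action receives an extra coordinate, and these coordinates jointly select the outcome. See \cite{BenBezEnq19,CheJuAgo26,RonDin25} and, for the version with a group operation, \cite{Cia26}.

\begin{lemma}\label{lem:rep}
Every formula satisfiable on a uniform frame $F$ is satisfiable on a BT+AC frame. The latter can be taken additive if, in $F$, either
\begin{itemize}
\item[(a)] $\R_A=\R_{A\cap\{1,2\}}$ for all $A$, or
\item[(b)] ${\equiv_{A\cup B}}={\equiv_A}\cap{\equiv_B}$ for all $A,B$.
\end{itemize}
\end{lemma}

\begin{proof}
For each moment $c$ of $F$ we choose a set $O_c$, a surjection $\pi:O_c\to c$ and equivalence relations $E_A$ on $O_c$ such that:
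\begin{enumerate}
\item $E_\emptyset$ is total, $E_{Ag}$ is the identity, $E_A\subseteq E_B$ for $B\subseteq A$, and every $E_A$-class meets every $E_B$-class when $A\cap B=\emptyset$;
\item if $o\,E_A\,o'$, then $\pi o\equiv_A\pi o'$;
\item if $v\equiv_A\pi o$, then $v\equiv_{Ag}\pi o'$ for some $o'$ with $o\,E_A\,o'$.
\end{enumerate}
In general, take $O_c=c$, let $\pi$ and $E_{Ag}$ be the identity, and let $E_A$ be $\equiv_A$ for $A\neq Ag$.

In case (a), take a group $(G,\cdot)$ with $|G|\geq|c|$. For each $\equiv_1$-class $Y$ and $\equiv_2$-class $Z$ in $c$, fix a surjection $s_{Y,Z}:G\to Y\cap Z$; the intersection is non-empty by (U2). Let $O_c$ consist of all tuples $(Y,g,Z,g')$ with $g,g'\in G$, and let $\pi$ send such a tuple to $s_{Y,Z}(g\cdot g')$. Let $E_A$ demand agreement on $(Y,g)$ if $1\in A$, and on $(Z,g')$ if $2\in A$. Properties 2 and 3 hold because $\equiv_A$ equals $\equiv_{A\cap\{1,2\}}$, and because $\pi$ maps the tuples with fixed $(Y,g)$ onto $Y$ and those with fixed $(Z,g')$ onto $Z$.

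In case (b), let $O_c$ consist of all pairs $(Z,v)$ with $Z$ an $\equiv_{Ag}$-class in $c$ and $v\in c$. Let $\pi(Z,v)$ be an element of $Z$, namely $v$ if $v\in Z$. Let $E_A$ demand that the first components lie in one $\equiv_A$-class and, if $1\in A$, that the second components agree. Property 1 follows from (U2), and for property 3 it suffices to change the first component. In both cases $E_{A\cup B}=E_A\cap E_B$.

Now let $\phi$ be true at $w_0$ under some valuation, and let $d$ be the nesting depth in $\phi$ of modalities other than $\Box,\Diamond$. The moments of our tree are the finite sequences $(o_0,\dots,o_{k-1})$, $k\geq0$, with $o_0\in O_{[w_0]}$ and $o_{i+1}\in O_{[(\pi o_i)^+]}$. Histories correspond to infinite sequences of this kind. At a moment of length $k$, two histories share a cell of $A$ iff their entries $o_k$ are $E_A$-related. By property 1 this is a BT+AC frame, and it is additive in cases (a) and (b).

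To a history $h=(o_i)_i$ we assign worlds $h_d,\dots,h_0$ of $F$. Put $h_d=\pi o_d$. For $i<d$, choose $h_i\equiv_{Ag}\pi o_i$ with $h_i^+=h_{i+1}$, taking $h_i=\pi o_i$ whenever this works. A choice exists by (U1), since $h_{i+1}\sim\pi o_{i+1}\sim(\pi o_i)^+$. Call $h$ \emph{straight from $k$} if $\pi o_{i+1}=(\pi o_i)^+$ for all $i\geq k$. For $k\leq d$ this implies $h_k=\pi o_k$. As $\pi$ is surjective, every moment $(o_0,\dots,o_k)$ lies on a history that is straight from $k$.

For $m$ of length $k\leq d$, put $\lambda(m/h)=h_k$. Straight histories show that $\lambda$ maps $[m/h]$ onto $[h_k]$. Let $k<d$. Then $\lambda((m/h)^+)=h_k^+$, and we claim that $\lambda$ maps $\R_A(m/h)$ onto $\R_A(h_k)$. If $h'\in Ch^m_A(h)$, then $h'_k\equiv_Ah_k$ by property 2, so $h'_{k+1}\in\R_A(h_k)$. Conversely, let $u\in\R_A(h_k)=\R_A(\pi o_k)$. By (U1) and property 3 there is an $o'$ with $o_k\,E_A\,o'$ and $u\sim(\pi o')^+$. Choose $o''$ with $\pi o''=u$, and a history $h'$ through $(m,o',o'')$ that is straight from $k+1$. Then $h'\in Ch^m_A(h)$ and $h'_{k+1}=u$.

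Pull back the valuation along $\lambda$. By induction on formulae, $m/h$ and $h_k$ agree on all formulae of depth at most $d-k$. Hence $\phi$ is true at the root, on any history $h$ with $h_0=w_0$.\qed
\end{proof}

An \emph{$A$-description} is a finite conjunction of formulae $[C]^x\psi$ and $\dia{C}\psi$ with $C\subseteq A$.

\begin{theorem}[Axiomatization]\label{thm:ax}
$\xbt$ is axiomatized by $\xstit$ together with all formulae
\[
(\mathsf{Ch})\ \ \alpha\wedge\dia{A}\phi\to\Diamond(\alpha\wedge\diaX\phi)
\qquad\quad
(\mathsf{Ind})\ \ \Diamond\alpha\wedge\Diamond\beta\to\Diamond(\alpha\wedge\beta)
\]
where $\alpha$ is an $A$-description, $\beta$ is a $B$-description, and $A\cap B=\emptyset$. If $n=2$, then $\xbt=\xadd$.
\end{theorem}

\begin{proof}
On a BT+AC frame, the truth value of an $A$-description is constant on each cell of $A$, by (B2). This gives the validity of $(\mathsf{Ch})$ and, with (B3), of $(\mathsf{Ind})$.

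For completeness, consider the canonical frame of the axiomatized logic. It is a pre-frame by theorem \ref{thm:sahl}, and we show that it is uniform. If $w\sim v$ and $v$ contains all $A$-descriptions in $w$, then $w$ and $v$ contain the same formulae $[C]^x\psi$ with $C\subseteq A$, and so $w\equiv_Av$.

Let $u\in\R_A(w)$. For every $A$-description $\alpha\in w$ and every $\phi\in u$, axiom $(\mathsf{Ch})$ gives $\Diamond(\alpha\wedge\diaX\phi)\in w$. Such $\alpha$ and such $\phi$ are each closed under conjunction, so the set
\[
\{\psi\mid\Box\psi\in w\}\cup\{\alpha\in w\mid\alpha\text{ an $A$-description}\}\cup\{\diaX\phi\mid\phi\in u\}
\]
is consistent. Any maximal consistent extension $v$ of it verifies (U1).

Let $x\sim y$ and $A\cap B=\emptyset$. For all $A$-descriptions $\alpha\in x$ and $B$-descriptions $\beta\in y$, axiom $(\mathsf{Ind})$ gives $\Diamond(\alpha\wedge\beta)\in x$. In the same way, some $z\sim x$ contains all these descriptions, which verifies (U2).

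Lemma \ref{lem:rep} now gives completeness. For $n=2$ its condition (a) holds trivially, so we also obtain completeness for additive frames.\qed
\end{proof}

\subsection{Cut-free Labelled Calculi for $\xbt$ and $\xadd$}

When choices are partitions, independence only says that certain sets of outcomes intersect.

\begin{definition}[The Calculi $\G(\Tbt)$ and $\G(\Tadd)$]
$\Tbt$ extends $T_0$ with the axioms of the following rules $(\mathsf{part})$ and $(\mathsf{ind})$. $\Tadd$ also contains those of $(\mathsf{add})$.
\begin{gather*}
\frac{\R_Awu',\R_\Box wv,\R_Awu,\R_Avu,\R_Avu',\Gamma}
     {\R_\Box wv,\R_Awu,\R_Avu,\R_Avu',\Gamma}\ (\mathsf{part})\\[1ex]
\frac{\R_Awu,\R_Bvu,\R_\Box wv,\Gamma}{\R_\Box wv,\Gamma}\ (\mathsf{ind})^{*}
\qquad
\frac{\R_{A\cup B}wu,\R_Awu,\R_Bwu,\Gamma}{\R_Awu,\R_Bwu,\Gamma}\ (\mathsf{add})
\end{gather*}
In $(\mathsf{ind})^{*}$, the groups $A,B$ are disjoint and $u$ is an eigenvariable.
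\end{definition}

All of these rules are forward and non-branching.

\begin{theorem}[Soundness and Completeness]\label{thm:btcalc}
$\Lo(\Tbt)=\xbt$ and $\Lo(\Tadd)=\xadd$.
\end{theorem}

\begin{proof}
In a BT+AC frame, the sets $\R_A(w)$ are the images of the cells of $A$ under the injective successor map. So the frame satisfies $\Tbt$, and it satisfies $\Tadd$ if it is additive.

Conversely, take a frame satisfying $\Tbt$. If $w\al{A}v$, then $v^+\in\R_C(w)\cap\R_C(v)$ for all $C\subseteq A$, and $(\mathsf{part})$ gives $w\equiv_Av$. The reverse implication holds by \eqref{eq:basic}, so $\al{A}$ and $\equiv_A$ coincide. Now (U1) follows from \eqref{eq:basic}, and (U2) from $(\mathsf{ind})$ and \eqref{eq:basic}. The axiom $(\mathsf{add})$ gives condition (b) of lemma \ref{lem:rep}. That lemma and theorem \ref{thm:negri} yield both claims.\qed
\end{proof}

\section{The Limits of Non-branching Rules}\label{sec:one}

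Consider the following form of \emph{no choice between undivided histories}:
\begin{equation}\tag{NC}
\text{if }a\sim b\text{ and }a^+\sim b^+\text{, then }\R_1(a)=\R_1(b).
\end{equation}
$\xstit$-frames need not satisfy (NC). We show that (NC) stands in the way of a finite axiomatization, and then that non-branching rules of the kinds we consider cannot enforce (IOA) without enforcing (NC). For $m\geq1$, let
\[
\nu_m:=\quad\bigwedge_{i=1}^{m}\dia{1}p_i\wedge\diaX\Diamond q\ \to\
\Diamond\Big(\bigwedge_{i=1}^{m}\dia{1}p_i\wedge\diaX q\Big).
\]
Every $\nu_m$ is valid on pre-frames satisfying (NC). Indeed, if $q$ is true at some $u\sim a^+$, then $u=b^+$ for some $b\sim a$ by \eqref{eq:basic}, and $\R_1(b)=\R_1(a)$.

The next proof follows the usual pigeonhole method for refuting axiomatizability in finitely many variables (cf.\ \cite{HamKikKurMar20}).

\begin{lemma}\label{lem:nfa}
A normal logic $L\subseteq\xadd$ that contains every $\nu_m$ has no axiomatization in finitely many variables.
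\end{lemma}

\begin{proof}
Fix $k$ and $m>2^k$. We define a frame $G$. It contains the set $U=\{s_0,s_1,t_1,\dots,t_m\}$, divided into the moments $\{s_0,s_1\},\{t_1\},\dots,\{t_m\}$, with $u^+=u$ and $\R_A(u)=[u]$ for $u\in U$. It has one further moment, the \emph{root}, which consists of all pairs $(S,u)$ such that $u\in S$ and $S$ is either $U$ or some $U\setminus\{t_i\}$. We put $(S,u)^+=u$ and
\[
\R_A(S,u)=\begin{cases}
U&\text{if }1\notin A,\\
S&\text{if }1\in A\text{ and }2\notin A,\\
[u]&\text{if }1,2\in A.
\end{cases}
\]
This is a pre-frame. On the root, $\equiv_A$ is total in the first case, is agreement on $S$ in the second, and is agreement on $S$ and $[u]$ in the third. On the other moments it is total. So (U1) holds, and (U2) holds because one of any two disjoint groups omits agent $1$. By lemma \ref{lem:rep}(a), $G$ validates $\xadd$, and hence $L$.

Let $F$ result from $G$ by deleting the world $(U,s_1)$. Make $p_i$ true just at $t_i$, and $q$ just at $s_1$. Then $\nu_m$ is false in $F$ at $(U,s_0)$, since each remaining root world with successor $s_1$ misses some $t_i$.

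Take any valuation of $k$ variables on $F$. Two distinct worlds $t_i,t_j$ agree on all of them. Extend the valuation to $G$ by treating $(U,s_1)$ like $(U\setminus\{t_i\},s_1)$. The identity on $F$, together with the pairs
\[
(t_i,t_j)\qquad\text{and}\qquad\big((U,s_1),(U\setminus\{t_i\},s_1)\big),
\]
is a bisimulation between the models on $G$ and $F$. Hence all formulae of $L$ in at most $k$ variables are valid on $F$. So is the logic they axiomatize, which therefore omits $\nu_m$.\qed
\end{proof}

The frame $F$ is an $\xstit$-frame and refutes $\nu_m$ for every $m\geq 1$. So already $\nu_1$ belongs to $\xbt\setminus\xstit$.

Let $F_2$ be the additive BT+AC frame with exactly two histories, between which agent $2$ chooses at the first moment. Its worlds are the pairs $(i,k)\in\{0,1\}\times\mathbb{N}$, with $(i,k)^+=(i,k+1)$. Its only non-singleton moment is $\{(0,0),(1,0)\}$. We have $\R_A(i,0)=\{(0,1),(1,1)\}$ if $2\notin A$, and $\R_A(w)=\{w^+\}$ in all other cases. A \emph{homomorphism} of frames is a map preserving all relations.

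\begin{lemma}\label{lem:prod}
Let $T$ be a set of non-branching geometric axioms with $\xstit\subseteq\Lo(T)$. Suppose that some frame $K\models T$ has worlds $x\sim y$ and a homomorphism $h:K\to F_2$ with $h(x)=(0,0)$ and $h(y)=(1,0)$. Then every frame satisfying $T$ satisfies \textup{(NC)}.
\end{lemma}

\begin{proof}
By theorems \ref{thm:sahl} and \ref{thm:negri}, all frames satisfying $T$ are $\xstit$-frames. Let $M\models T$, and let $a\sim b$ and $a^+\sim b^+$ in $M$. Send $(0,k)$ and $(1,k)$ to the $k$-th successors of $a$ and $b$, respectively. By \eqref{eq:basic}, this is a homomorphism $F_2\to M$. Composing it with $h$ gives a homomorphism $g:K\to M$ with $g(x)=a$ and $g(y)=b$. Define
\[
N=\{(v,w_1,w_2,\dots)\in K\times M^{\omega}\mid
w_i=g(v)\text{ for all but finitely many }i\},
\]
with all relations taken coordinatewise.

We claim that $N\models T$. (This is the familiar preservation of non-branching axioms under products and directed colimits.) Suppose that a tuple in $N$ satisfies the antecedent of an axiom of $T$. Then so does its projection to $K$. So the axiom has exactly one disjunct, and there are worlds $\bar{r}$ in $K$ that satisfy it. In all but finitely many coordinates $i$, the tuple is the $g$-image of its projection to $K$, and there we use $g(\bar{r})$. In the remaining coordinates we use worlds provided by $M\models T$. The resulting sequences lie in $N$ and satisfy the disjunct.

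Thus $N$ is an $\xstit$-frame. Apply (IOA) to $x^*=(x,a,a,\dots)$ and $y^*=(y,b,b,\dots)$. We obtain $z^*=(z,w_1,w_2,\dots)$ with
\[
\R_1(z^*)\subseteq\R_1(x^*)\qquad\text{and}\qquad\R_2(z^*)\subseteq\R_2(y^*).
\]
The second inclusion gives $z^+\in\R_2(y)$. So $h(z)^+\in\R_2(1,0)=\{(1,1)\}$, which means that $h(z)=(1,0)$ and $g(z)=b$. Hence $w_i=b$ for some $i$.

Let $u\in\R_1(b)$. Replacing the entry $w_i^+$ of $(z^*)^+$ by $u$ gives an element of $\R_1(z^*)$. By the first inclusion, $u\in\R_1(a)$. So $\R_1(b)\subseteq\R_1(a)$, and exchanging $a$ and $b$ gives equality.\qed
\end{proof}

\begin{theorem}\label{thm:one}
Let $T$ be a finite or infinite set of non-branching geometric axioms with $\xstit\subseteq\Lo(T)$. Suppose that either
\begin{itemize}
\item[(a)] $T$ holds on all additive BT+AC frames, or
\item[(b)] all axioms of $T$ are forward and $\Lo(T)\subseteq\xadd$.
\end{itemize}
Then $\Lo(T)$ contains every $\nu_m$ and has no axiomatization in finitely many variables.
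\end{theorem}

\begin{proof}
In both cases $\Lo(T)\subseteq\xadd$. By lemmas \ref{lem:nfa} and \ref{lem:prod}, it suffices to find $K$ and $h$ as in lemma \ref{lem:prod}. In case (a), take $K=F_2$ and the identity.

In case (b), give each world $s$ of $F_2$ its own variable $p_s$, true just at $s$. Let $\Theta$ be the set of formulae true at $(0,0)$. Since $F_2$ validates $\Lo(T)$, each member of $\Theta$ is satisfiable on a frame satisfying $T$. As $\Theta$ is closed under conjunction, first-order compactness gives a model on such a frame with a world $x$ satisfying $\Theta$. Let $K$ be the subframe generated by $x$. Since $T$ is forward, $K\models T$.

Say that a world $v$ of $K$ \emph{matches} a world $s$ of $F_2$ if they satisfy the same formulae. If $v$ matches $s$ and $\R vv'$, for any of our relations $\R$, then $v'$ matches some $s'\in\R(s)$. Otherwise, as $\R(s)$ is finite, a single formula would be true at $v'$ and false throughout $\R(s)$, and its diamond would separate $v$ from $s$. So every world $v$ of $K$ matches a world $h(v)$, which is unique because of the variables $p_s$. The same observation shows that $h$ is a homomorphism. Finally, $h(x)=(0,0)$, and $\Diamond p_{(1,0)}\in\Theta$ provides $y$.\qed
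\end{proof}

\begin{corollary}\label{cor:opt}
If $T$ is a set of geometric axioms with $\Lo(T)=\xstit$, and the rules of $T$ are all forward or all sound on BT+AC frames, then one of them has at least two premises.
\end{corollary}

\begin{proof}
$\xstit$ is finitely axiomatized and included in $\xadd$. Apply theorem \ref{thm:one}.\qed
\end{proof}

\begin{corollary}
Neither $\xbt$ nor $\xadd$ has an axiomatization in finitely many variables. In particular, neither is finitely axiomatizable.
\end{corollary}

\begin{proof}
Apply theorem \ref{thm:one}(a) to $\Tbt$ and $\Tadd$, and use theorem \ref{thm:btcalc}.\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For two or more agents, we have considered three demands on a set of geometric rules that uses the original relation symbols and derives all of $\xstit$: that the rules be sound on BT+AC frames, that they not branch, and that their logic be finitely axiomatizable. Any two of these demands can be met by finitely many rules (theorem \ref{thm:two}, theorem \ref{thm:btcalc} and proposition \ref{prop:back}). No set of rules meets all three (theorem \ref{thm:one}). In particular, $\xstit$ does not need a system of rules, and no finite set of axioms turns it into the logic of BT+AC frames.

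Two questions suggest themselves. First, lemma \ref{lem:free} is semantic, and we do not know how the sizes of derivations in $\G(\Tg)$ compare with those in the calculus of \cite{BerLyo19}. Second, one may ask which other Sahlqvist logics with non-geometric correspondents have forward geometric calculi, and how many premises their rules require.

\appendix

\section{Unrestricted Non-branching Rules}\label{app}

We show that corollary \ref{cor:opt} needs a restriction on the rules. The method of \cite{DycNeg15} would introduce a new relation symbol for the inclusion $\R_A(z)\subseteq\R_A(x)$. We simulate this symbol by a configuration in the past of $z$ and $x$, where no formula evaluated at these worlds can detect it.

\begin{proposition}\label{prop:back}
There is a finite set $T$ of non-branching geometric axioms with $\Lo(T)=\xstit$.
\end{proposition}

\begin{proof}
Fix distinct odd primes $r_A$ for $A\subseteq Ag$. Let $\mu_r(w)$ state that some $c\in\R_1(w)$ has an $\R_X$-path of length $r$ to itself, and put
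\[
\sigma_A(z,x):=z\sim x\wedge\exists z'x'\big(z'\sim x'\wedge\R_Xz'z\wedge\R_Xx'x\wedge
\mu_{r_A}(z')\wedge\mu_2(x')\big).
\]
Let $T$ extend $T_0$ with the following axioms, where $A\cap B=\emptyset$:
\[
\sigma_A(z,x)\wedge\R_Azu\to\R_Axu
\qquad\quad
x\sim y\to\exists z\,(\sigma_A(z,x)\wedge\sigma_B(z,y)).
\]
They are non-branching and together imply (IOA), so $\xstit\subseteq\Lo(T)$. For the converse it suffices, by lemma \ref{lem:free}, to show that each $\xstit$-frame $F$ without $\R_X$-cycles is a generated subframe of a frame satisfying $T$.

Add to $F$ disjoint $\R_X$-cycles of length $2$ and of each length $r_A$. Their moments are singletons, and $\R_C=\R_X$ on them for all $C$. Pick a world $c_r$ on the cycle of length $r$. Then, for each triple $(A,z,x)$ with $z\sim x$ and $\R_A(z)\subseteq\R_A(x)$, let $Y=[x]\cup\{c_2,c_{r_A}\}$ and add a new moment $\{\hat{w}\mid w\in Y\}$ with $\hat{w}^+=w$. Put $\R_C(\hat{w})=Y$ if $1\notin C$, and $\R_C(\hat{w})=[w]$ if $C\supsetneq\{1\}$. Let $\R_1(\hat{w})$ be $[w]$, together with $c_{r_A}$ if $w=z$ and with $c_2$ if $w=x$. Repeat this step $\omega$ times, so that the triples in new moments are treated as well.

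The new moments satisfy (D3). They satisfy (IOA), since $\R_C$ is constant on them when $1\notin C$. So the result is an $\xstit$-frame with $F$ as a generated subframe, and by construction it satisfies the second axiom.

For the first axiom, let $\sigma_A(z,x)$ hold by way of $z',x'$. We may assume $z\neq x$, so $[x]$ contains no world on a cycle. Thus $z'$ and $x'$ have $\R_1$-successors on cycles outside their next moment. This happens only in a moment added for some triple $(A_0,z_0,x_0)$. The lengths of the cycles force $x'=\hat{x}_0$, $z'=\hat{z}_0$ and $A=A_0$. Hence $(A,z,x)=(A_0,z_0,x_0)$, and so $\R_A(z)\subseteq\R_A(x)$.\qed
\end{proof}

\end{document}
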